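# A Short Proof of the Convergence Bound for Momentum Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum federated learning (MFL) runs momentum gradient descent (MGD) at each edge node and periodically averages both the models and the momenta. Liu, Chen, Chen and Zhang gave an upper bound on its optimality gap. However, their derivation is long, and it uses monotonicity properties of MGD that it does not establish. In this paper, we prove the bound, with the original constants, by telescoping one potential function. The only outside result needed is a textbook inequality for smooth convex functions. The proof does not use strong convexity, and it halves the last term of the bound.

## I. Introduction

Federated learning (FL) trains a model on data that stay at the edge nodes. To save communication, each node makes several local updates between aggregations. The local models therefore drift apart, and a convergence analysis must weigh this drift against the progress of the optimizer.

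For local gradient descent, the work in [2] compared FL with a centralized run restarted at every aggregation. Liu, Chen, Chen and Zhang [1] carried this comparison over to Polyak's momentum [3]. Their main result, [1, Proposition 2], is the subject of this paper. The work in [4] obtained a bound of the same form for Nesterov's momentum, with a distance constant taken over all centralized iterates. In [5], the averaging scheme of MFL was analyzed for nonconvex losses under a smaller step size. For centralized MGD, $O(1/T)$ rates were derived from potential functions in [6], [7]. With constant parameters these require $\eta\beta<2(1-\gamma)$, in the notation below, which [1] does not assume.

We keep the restarted run of [1], [2] and measure its progress by a finite-horizon variant of the potential in [6]. Our contributions are the following:

- *Short convergence proof:* We derive [1, Proposition 2] from one gap estimate, one descent inequality and one telescoping sum.
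- *Weaker requirements:* We need neither strong convexity nor monotonicity of the gradient norm or of the distance to the optimum.
- *Sharper estimates:* We halve the gap bound of [1] and obtain an error floor that is linear in this gap.

Section II describes the system model. Section III presents the analysis, Section IV compares it with that of [1], and Section V concludes. Complete proofs are in the appendices.

## II. System Model

Node $i\in\{1,\dots,N\}$ holds a dataset $\mathcal D_i$ and a loss $F_i$ on a Euclidean space. With $\lambda_i=|\mathcal D_i|/\sum_j|\mathcal D_j|$, the global loss is $F=\sum_i\lambda_iF_i$. Let $w^*$ be a minimizer of $F$.

All nodes start from the same arbitrary model $w(0)$ and momentum $d(0)$. They run $T=K\tau$ iterations with step size $\eta$ and momentum factor $\gamma$.

*1) Local Update:* Node $i$ computes
$$\tilde d_i(t)=\gamma\tilde d_i(t-1)+\nabla F_i(\tilde w_i(t-1)),\qquad \tilde w_i(t)=\tilde w_i(t-1)-\eta\tilde d_i(t).\tag{1}$$

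*2) Global Aggregation:* Let $w(t)=\sum_i\lambda_i\tilde w_i(t)$ and $d(t)=\sum_i\lambda_i\tilde d_i(t)$. At $t=k\tau$, every node replaces its parameters by these averages.

The output $w^{\mathrm f}$ is the point of least loss among $w(\tau),\dots,w(K\tau)$.

On the interval $[k]=[(k-1)\tau,k\tau]$, *centralized MGD* is the sequence $(w_{[k]}(t),d_{[k]}(t))$ that starts from $(w((k-1)\tau),d((k-1)\tau))$ and follows (1) with $F$ in place of $F_i$.

## III. Convergence Analysis

### A. Preliminaries

**Assumption 1.** Each $F_i$ is convex and $\beta$-smooth. At the points $w(k\tau)$ and $w_{[k]}(t)$, we have $\|\nabla F\|\le\rho$ and $\|\nabla F_i-\nabla F\|\le\delta_i$. We write $\delta=\sum_i\lambda_i\delta_i$.

The hypotheses of [1] imply Assumption 1. They ask for losses that are both Lipschitz and strongly convex, which is impossible on the whole space. We make no use of this conflict: Assumption 1 admits smooth convex losses of either kind.

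The following constants are those of [1]. Over $1\le k\le K$ and $t\in[k]$, let $\theta$ be the largest angle between $g=\nabla F(w_{[k]}(t))$ and $d=d_{[k]}(t)$, and let $p$ be the largest ratio $\|d\|/\|g\|$. We use only the inequalities
$$\langle g,d\rangle\ge\cos\theta\,\|g\|\|d\|,\qquad \|d\|\le p\|g\|,\tag{2}$$
so $d(0)=0$ is allowed. Further,
$$\alpha=\eta\Big(1-\frac{\beta\eta}2\Big)+\eta\gamma(1-\beta\eta)\cos\theta-\frac{\beta\eta^2\gamma^2p^2}2,$$
$$\omega=\frac1{R^2},\qquad R=\max_{1\le k\le K}\|w((k-1)\tau)-w^*\|.$$
Let $s_n=1+\gamma+\dots+\gamma^{n-1}$, and let $r_+>1>r_-$ be the roots of $r^2-(1+\gamma+\eta\beta)r+\gamma$. Define
$$U(n)=\frac{\eta\delta}{r_+-r_-}\left(\frac{r_+^{n+1}}{r_+-1}+\frac{r_-^{n+1}}{1-r_-}\right)-\frac\delta\beta,\qquad h(n)=U(n)-\eta\delta\sum_{j=1}^ns_j.\tag{3}$$
This is the function $h$ of [1, Eq. (16)], where $r_+$ and $r_-$ are written $\gamma A$ and $\gamma B$.

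**Normalization.** Divide the losses and momenta by $\beta$ and multiply $\eta$ by $\beta$. This preserves the model iterates and $h,\theta,p,\omega$, and it divides both sides of the bound (9) below by $\beta$. After translations, we may therefore assume in all derivations that
$$\beta=1,\qquad w^*=0,\qquad F(w^*)=0.$$

Our only outside result is [8, Theorem 2.1.5]: a convex $1$-smooth function $\phi$ satisfies
$$\phi(y)\ge\phi(x)+\langle\nabla\phi(x),y-x\rangle+\tfrac12\|\nabla\phi(y)-\nabla\phi(x)\|^2.\tag{4}$$
Applying it to $F$ at $x$ and $0$, in both orders, gives for $g=\nabla F(x)$
$$\tfrac12\|g\|^2\le F(x)\le\langle g,x\rangle-\tfrac12\|g\|^2\le\tfrac12\|x\|^2.\tag{5}$$

### B. Gap at an Aggregation

We first bound the distance between MFL and centralized MGD at the end of an interval.

**Proposition 1 (Aggregation gap).** *If $0<\eta\beta<1$ and $0\le\gamma<1$, then for $1\le k\le K$,*
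$$\|w(k\tau)-w_{[k]}(k\tau)\|\le\frac{h(\tau)}2,\qquad \eta\|d(k\tau)-d_{[k]}(k\tau)\|\le\frac{h(\tau)}2.$$

*Proof.* We unroll the recurrence for the error. The factor $1/2$ comes from convexity. See Appendix A. ∎

### C. Global Convergence

From now on, assume $\cos\theta\ge0$, $0<\eta<1$, $0\le\gamma<1$ and $\alpha>0$. Put $q=\eta\gamma p$ and $\sigma=(1-\eta)q$, and write
$$a=\frac\alpha\eta=a_0+a_1,\qquad a_0=1-\frac{\eta^2+q^2}{2\eta},\qquad a_1=\gamma(1-\eta)\cos\theta,\qquad b=2-a.$$
Then $0<a\le1+a_1\le1+\gamma$. Since $a_1\le1-\eta$, we have $q^2\le2\eta b-3\eta^2\le\min\{4\eta,b^2/3\}$. By the AM–GM inequality, $2\sqrt\eta(1-\eta)\le4/\sqrt{27}$, and both $ab^2$ and $a^2b$ are at most $32/27$. Hence
$$\sigma\le\tfrac89,\qquad 2aq^2\le1,\qquad 2a^2q^2\le b.\tag{6}$$

We call $(x,u)=(w_{[k]}(t),\eta\gamma d_{[k]}(t))$ a *state* and write $g=\nabla F(x)$. A *step* within an interval is
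$$v=u+\eta g,\qquad x'=x-v,\qquad u'=\gamma v,\qquad g'=\nabla F(x').$$
Apply (2) at times $t$ and $t+1$. It shows that $\langle g,u\rangle\ge0$, that $\langle g',v\rangle\ge0$, and that
$$\|u\|\le q\|g\|,\qquad a_1\|u\|^2\le\sigma\langle g,u\rangle,\qquad a_1\|v\|^2\le\sigma\langle g',v\rangle.\tag{7}$$

The next lemma bounds the length of a step in terms of the decrease of the loss.

**Lemma 1.** *Every step satisfies $F(x')\le F(x)$ and*
$$a\left(\tfrac54\|v\|^2+\|u\|^2-\eta\|g\|^2\right)\le2\big(F(x)-F(x')\big).\tag{8}$$

*Proof.* See Appendix B. ∎

We can now state the main result, for general $\beta$.

**Proposition 2 (MFL global convergence).** *Let Assumption 1 hold, and let $\cos\theta\ge0$, $0<\eta\beta<1$, $0\le\gamma<1$ and $\alpha>0$. Then*
$$F(w^{\mathrm f})-F(w^*)\le\frac1{2T\omega\alpha}+\sqrt{\frac1{4T^2\omega^2\alpha^2}+\frac{\rho h(\tau)}{\omega\alpha\tau}}+\frac{\rho h(\tau)}2.\tag{9}$$

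*Proof.* With the weights $W_t=1+\gamma+\dots+\gamma^{T-t}$, define
$$\Phi_t(x,u)=\|x\|^2+W_t\Big(\frac2aF(x)-2\langle u,x\rangle-\|u\|^2\Big).\tag{10}$$
By Lemma 1, each step lowers $\Phi$ by at least $2\eta W_tF(x)$. By Proposition 1, each aggregation raises it by at most a multiple of $h(\tau)$. Appendix C adds up these changes. ∎

The bound of [1, Proposition 2] is (9) with the larger last term $\rho h(\tau)$, so it follows at once.

## IV. Comparison With the Existing Proof

The proof in [1] obtains its gap bound from a sequence identity and an induction on closed forms. It then derives a recursion for the reciprocal of the optimality gap. This gives a bound conditional on an auxiliary threshold $\varepsilon$, and a separate argument by contradiction removes the threshold. Here the gap bound is a comparison of convolution kernels, and one sum replaces the later stages.

Appendix D of [1] also infers from the convergence of MGD that $\|\nabla F(w_{[k]}(t))\|$ is nonincreasing, and that $\|w_{[k]}(t)-w^*\|$ never exceeds its value at the start of the interval. Convergence does not imply these properties. For example, take one node with $F(x)=x_1^2/2+x_2^2/200$ and
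$$\eta=0.1,\qquad\gamma=0.5,\qquad T=\tau=2,\qquad w(0)=(1,10),\qquad d(0)=(1,-1).$$
Then $\cos\theta>0$, $p<3$ and $\alpha>0$, but $w_{[1]}(1)=(0.85,10.04)$ is farther from the optimum than $w(0)$. Our proof uses the distance bound $R$ only at the starts of intervals, where it holds by definition.

Finally, inequality (15) below, in which $\nu\le3$ by (6), also gives
$$F(w^{\mathrm f})-F(w^*)\le\frac1{T\omega\alpha}+\frac{h(\tau)}{2\tau}\left(\frac1{\eta\sqrt\omega}+\frac{3\rho}{\alpha\beta}\right)+\frac{\rho h(\tau)}2.$$
Thus, for fixed values of the other constants, the error floor is linear in the gradient divergence $\delta$. The floor in [1] is of order $\sqrt\delta$ for small $\delta$.

## V. Conclusion

We have proved the MFL convergence bound of [1] with its original constants $\alpha$, $\omega$ and $h$. One potential function accounts for both the progress of MGD and the cost of aggregation. The argument covers smooth convex losses and does not require the iterates to approach the optimum monotonically.

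## References

[1] W. Liu, L. Chen, Y. Chen and W. Zhang, "Accelerating federated learning via momentum gradient descent," arXiv:1910.03197, 2019.

[2] S. Wang, T. Tuor, T. Salonidis, K. K. Leung, C. Makaya, T. He and K. Chan, "Adaptive federated learning in resource constrained edge computing systems," *IEEE J. Sel. Areas Commun.*, vol. 37, no. 6, 2019.

[3] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Comput. Math. Math. Phys.*, vol. 4, no. 5, 1964.

[4] Z. Yang, W. Bao, D. Yuan, N. H. Tran and A. Y. Zomaya, "Federated learning with Nesterov accelerated gradient," arXiv:2009.08716, 2020.

[5] H. Yu, R. Jin and S. Yang, "On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization," *ICML*, 2019.

[6] E. Ghadimi, H. R. Feyzmahdavian and M. Johansson, "Global convergence of the heavy-ball method for convex optimization," *European Control Conference*, 2015.

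[7] T. Sun, P. Yin, D. Li, C. Huang, L. Guan and H. Jiang, "Non-ergodic convergence analysis of heavy-ball algorithms," *AAAI*, 2019.

[8] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[9] B. Woodworth, K. K. Patel, S. U. Stich, Z. Dai, B. Bullins, H. B. McMahan, O. Shamir and N. Srebro, "Is local SGD better than minibatch SGD?" arXiv:2002.07839, 2020.

## Appendix A: Proof of Proposition 1

If $y(-1)=y(0)=0$ and $y(n+1)=\kappa y(n)-\gamma y(n-1)+z(n)$, then by linearity
$$y(n)=\sum_{j=0}^{n-1}c_{n-j}z(j),\qquad\text{where } c_0=0,\quad c_1=1,\quad c_{n+1}=\kappa c_n-\gamma c_{n-1}.\tag{11}$$
For $\kappa=1+\gamma$, the kernel is $c_n=s_n$.

Since $(r_+-1)(1-r_-)=\eta$, the function $U$ in (3) vanishes at $-1$ and $0$. It also satisfies $U(n+1)=(1+\gamma)U(n)-\gamma U(n-1)+\eta(U(n)+\delta)$. Therefore
$$U(n)=\eta\sum_{j<n}s_{n-j}(U(j)+\delta),\qquad h(n)=\eta\sum_{j<n}s_{n-j}U(j).\tag{12}$$

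**We first bound the local errors,** recovering the estimate of [1, Lemma 5]. Count time $n$ from the start of $[k]$. Let $e_i(n)=\tilde w_i-w_{[k]}$, taken before aggregation when $n=\tau$, and let $e_i(-1)=0$. By (1), $\eta(\tilde d_i-d_{[k]})=e_i(n-1)-e_i(n)$ and
$$e_i(n+1)=(1+\gamma)e_i(n)-\gamma e_i(n-1)-\eta\big(\nabla F_i(\tilde w_i)-\nabla F(w_{[k]})\big).$$
The gradient difference has norm at most $\|e_i(n)\|+\delta_i$. Hence (11), (12) and induction give $\sum_i\lambda_i\|e_i(n)\|\le U(n)$.

**Next we average,** using co-coercivity as is common for local methods [9]. Adding two copies of (4) and completing the square gives
$$\big\|\nabla F_i(y)-\nabla F_i(x)-\tfrac12(y-x)\big\|\le\tfrac12\|y-x\|.$$
Thus $e=\sum_i\lambda_ie_i$ has the form (11) with $\kappa=1+\gamma-\eta/2$ and $\|z(j)\|\le\eta U(j)/2$. We must bound $\|e(\tau)\|$ and $\|e(\tau)-e(\tau-1)\|$ by $h(\tau)/2$. By (12), it suffices to show that $|c_n|\le s_n$ and $|c_n-c_{n-1}|\le s_n$ for $n\ge1$.

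**Finally we compare the kernels.** The recurrence gives Cassini's identity
$$c_{n+1}^2-\kappa c_{n+1}c_n+\gamma c_n^2=\gamma^n.$$
As $0<\kappa\le1+\gamma$, it follows that
$$(|c_{n+1}|-|c_n|)(|c_{n+1}|-\gamma|c_n|)\le\gamma^n=(s_{n+1}-s_n)(s_{n+1}-\gamma s_n).$$
So $|c_n|\le s_n$ implies $|c_{n+1}|\le s_{n+1}$, which proves the first inequality. If $c_nc_{n+1}\ge0$, this also gives $|c_{n+1}-c_n|\le s_{n+1}$. Otherwise $n\ge1$, and the identity yields $0<c_{n+1}^2+\gamma c_n^2\le\gamma$. By Cauchy–Schwarz, $(c_{n+1}-c_n)^2\le(1+1/\gamma)\gamma\le s_{n+1}^2$. ∎

## Appendix B: Proof of Lemma 1

Let $X$ be the bracket on the left of (8), and write
$$D=F(x)-F(x'),\qquad G=\|g\|^2,\qquad I=\langle g,u\rangle,\qquad J=\langle g',v\rangle.$$
By (4), $2D\ge2J+\|g-g'\|^2$, so $D\ge J\ge0$. Also $\|v\|^2=\|u\|^2+2\eta I+\eta^2G\ge\|u\|^2$.

**If $a_0\le0$,** then $a\le a_1$. By (6) and (7),
$$aX\le\tfrac94a_1\|v\|^2\le\tfrac94\sigma J\le2D.$$

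**If $a_0>0$,** we use $\|g-g'\|^2\ge\langle g-g',v\rangle-\frac14\|v\|^2$ and $\|u\|^2+\eta^2G\le2\eta(1-a_0)G$. These give
$$2D\ge J+\Big(1-\frac\eta2\Big)I+\frac{1+a_0}2\,\eta G,\qquad X\le\frac{7-9a_0}2\,\eta G+\frac52\eta I-\eta^2G.\tag{13}$$
Since $0\le I\le qG$, we have $\frac52\eta I\le\frac52\sqrt{\eta^2G\cdot qI}\le\eta^2G+2qI$. Since $a_0\le1-q$, we have $a_0q\le\frac14$. Moreover, $a_0(7-9a_0)=1+a_0-(3a_0-1)^2$. Therefore
$$a_0X\le\frac{1+a_0}2\,\eta G+\frac I2.$$
Next, $(1-\eta)^2+q^2=1-2\eta a_0<1$, so $\sigma\le\frac12$ and $\sigma\le1-\eta$. As $X\le2\|v\|^2+\frac14\|u\|^2$, (7) gives
$$a_1X\le J+\frac{1-\eta}2\,I.$$
Adding the last two displays and using (13) yields $aX\le2D$. ∎

## Appendix C: Proof of Proposition 2

Write
$$h=h(\tau),\qquad\nu=1+2aq,\qquad S=\sum_{t=0}^{T-1}W_t,\qquad m=\min_{1\le k\le K}F(w_{[k]}(k\tau)).$$
By Lemma 1, every state has $F(x)\ge m$. By convexity and Proposition 1, $F(w^{\mathrm f})\le m+\rho h/2$. It remains to bound $m$.

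**Each step lowers the potential.** Using $W_t=1+\gamma W_{t+1}$, we expand (10):
$$\Phi_{t+1}(x',u')=\|x\|^2-2W_t\langle v,x\rangle+\big(W_t+\gamma(1-\gamma)W_{t+1}\big)\|v\|^2+\frac2aW_{t+1}F(x').$$
Now $W_{t+1}\le W_t$ and $\gamma(1-\gamma)\le\frac14$. Hence Lemma 1 and (5) give
$$\Phi_{t+1}(x',u')-\Phi_t(x,u)\le\eta W_t\big(\|g\|^2-2\langle g,x\rangle\big)\le-2\eta W_tF(x)\le-2\eta W_tm.\tag{14}$$

**Each aggregation costs a multiple of $h$.** At $t=k\tau<T$, the last state $(x,u)$ of $[k]$ is replaced by the first state $(\bar x,\bar u)$ of $[k+1]$. We have $\|\bar x\|\le R$ and $\|u\|\le q\rho$. By Proposition 1, $\|\bar x-x\|\le h/2$ and $\|\bar u-u\|\le\gamma h/2$. Thus
$$\begin{aligned}
\|\bar x\|^2-\|x\|^2&\le2\langle\bar x,\bar x-x\rangle\le Rh,\\
2F(\bar x)-2F(x)&\le2\langle\nabla F(\bar x),\bar x-x\rangle\le\rho h,\\
2\langle u,x\rangle-2\langle\bar u,\bar x\rangle&=2\langle u-\bar u,\bar x\rangle+2\langle u,x-\bar x\rangle\le(\gamma R+q\rho)h,\\
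\|u\|^2-\|\bar u\|^2&\le2\langle u,u-\bar u\rangle\le q\rho h.
\end{aligned}$$
So $\Phi_t$ rises by at most $W_{t-1}h(R+\nu\rho/a)$. The weights are nonincreasing, so $\sum_kW_{k\tau-1}\le S/\tau$.

**We bound the two endpoints.** As $W_T=1$, (5)–(7) give at the last state
$$\Phi_T=\|x-u\|^2+\frac2aF(x)-2\|u\|^2\ge\Big(\frac1a-2q^2\Big)\|g\|^2\ge0.$$
At the first state, (7) gives $(a-1)\|u\|^2\le a_1\|u\|^2\le2\langle g,u\rangle$. By (5) and convexity,
$$\|x+au\|^2\ge2F(x+au)\ge2F(x)+2a\langle g,u\rangle\ge2F(x)+a(a-1)\|u\|^2.$$
After expansion, this says that the bracket in (10) is at most $\|x\|^2/a$. The sequence $W_t$ is concave and $W_{T-1}=1+\gamma\ge a$, so $2S\ge T(W_0+a)$. Therefore
$$\Phi_0\le\frac{(a+W_0)R^2}a\le\frac{2SR^2}{aT}.$$

**Finally we sum.** Adding (14) over all steps and including the aggregations, we get
$$2\eta Sm\le\frac{2SR^2}{aT}+\frac{Sh}\tau\Big(R+\frac{\nu\rho}a\Big),\qquad\text{that is,}\qquad m\le\frac{R^2}{\alpha T}+\frac{h\,(aR+\nu\rho)}{2\alpha\tau}.\tag{15}$$

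To put this in the form (9), let $\ell=\|\nabla F(w(0))\|\le\min\{\rho,R\}$. By (5), $m\le\ell(R-\ell/2)$. The AM–GM inequality then gives
$$m(aR+\nu\rho)\le\rho\Big(R-\frac\ell2\Big)(aR+\nu\ell)\le\frac{(2\nu+a)^2}{8\nu}\,\rho R^2\le2\rho R^2.$$
The last step holds because $(2\nu+a)^2-16\nu=(4aq-b)^2-8b$, while $(4aq-b)^2\le\max\{16a^2q^2,b^2\}\le8b$ by (6). Multiplying (15) by $m\ge0$ now yields
$$m^2\le\frac m{T\omega\alpha}+\frac{\rho h}{\omega\alpha\tau}.$$
Solving this quadratic inequality and adding $\rho h/2$ proves (9). ∎
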